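# Learning Binary Relations with Local Memory: An Unconditional Gap and a Tight Mistake Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider on-line prediction of an $n\times m$ binary matrix with at most $k$ distinct rows by a *local* learner. Such a learner keeps an $s$-bit record for each row and column, and an $S$-bit shared memory. On each trial it may access only the shared memory and the records of the queried row and column. Its computation is unrestricted. We prove, with no complexity assumption, that local learners cannot match the halving algorithm.

Fix $0<\delta\le1/2$, and suppose that $s^2+S\le m^{1-\delta}$ and $4\le k\le m^{\delta/60}$. For $n=m$, every local learner makes $\Omega(kn\log n)$ expected mistakes under a random query sequence, even on a subclass where halving makes at most $2n\lg k$. For $n=km$, an adversary forces $\Omega(k)$ mistakes per row, whereas halving makes $O(\log k)$. We also give a randomized local learner that makes $O(k(n+m)\log(n+m))$ expected mistakes on every query sequence fixed in advance, with record size and time per trial polynomial in $k$ and $\log(n+m)$. The bound for square matrices is therefore tight up to a constant factor.

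## 1 Introduction

Goldman, Rivest and Schapire [9] introduced the problem of predicting, entry by entry, an $n\times m$ binary matrix with at most $k$ row types. The halving algorithm makes at most $km+n\lg k$ mistakes, but its direct implementation takes exponential time. Their efficient algorithm makes at most $km+n\sqrt{(k-1)m}$. This was improved to $km+O(n\sqrt{m\log k})$ by Goldman and Warmuth [10]. Herbster, Pasteris and Pontil [12] obtained $O(k(n+m)\log(n+m))$ with matrix exponentials, following Hazan, Kale and Shalev-Shwartz [11].

Halving pays $\lg k$ mistakes per row, while the last bound pays more than $k$. Is this loss inherent in practical learners? A proof for all polynomial time algorithms would separate P from NP. The authors of [9] therefore proved a lower bound for a restricted class, the row-filter algorithms. The later algorithms escape that class.

We study a different class. A *local* learner stores a record for every row and every column, together with a shared memory. On each trial it touches only the shared memory and the two relevant records. On-line matrix factorization is local. So is any network that combines a row embedding with a column embedding and is trained by one pass of gradient steps.

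Our main result is an unconditional lower bound for every local learner whose records have fewer than about $\sqrt n$ bits and whose shared memory has fewer than about $n$ bits. When $k$ is at most a small power of $n$, such a learner does essentially no better than guessing for $\Omega(kn\log n)$ random trials. This holds even if it knows the $k\times k$ table of types and must learn only which type each row and column has. The gap with halving is exponential in $\lg k$, and can be polynomial in $n$. We then give a local learner that attains this bound on every query sequence fixed in advance.

The gap is of the kind conjectured for block models by Decelle et al. [6], where efficient inference is expected to fail below the Kesten–Stigum bound. There are several kinds of earlier evidence for such gaps.

- Some lower bounds are conditional [2], or concern statistical queries [8] or low-degree polynomials [13].
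- Others concern trees or a bounded number of rounds of message passing [5, 14, 15]. Our learners run far past the point where the history of a record resembles a tree.
- Memory lower bounds [16, 22] restrict the total storage. Our learners may have enough total storage to hold every trial they have seen.

The one-step calculation in our proof is of the type used by Janson and Mossel [14]. We combine it with the pinning lemma [19, 21]. The new step is an induction showing that records stay uninformative even after conditioning on any event that is not extremely unlikely. This controls arbitrary dependence among the records.

## 2 Learning Scenario and Local Learners

The target is a matrix $M\in\{-1,1\}^{n\times m}$. On trial $t$ the learner receives a new entry $(i_t,j_t)$, predicts it, and is told $y_t=M_{i_tj_t}$. We consider two instance selectors.

- **Random.** The entries arrive in a uniformly random order.
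- **Adversary.** The target and the order are fixed in advance by an adversary who knows the algorithm but not its coin flips.

An **$(s,S)$-local learner** has an $s$-bit record for each row and each column, and an $S$-bit shared memory. On trial $t$ it reads $t,i_t,j_t$, the records of row $i_t$ and column $j_t$, and the shared memory. After seeing $y_t$ it may overwrite these two records and the shared memory. Nothing else is retained. Time, scratch space and randomness within a trial are unlimited.

Throughout, $\delta\in(0,1/2]$ is fixed. Our lower bounds use random inputs, so in proving them we may fix the coin flips and assume that the learner is deterministic. The *distance* between two distributions is total variation distance.

## 3 Lower Bounds for Local Learners

We first prove a general theorem about records that interact at random. We then apply it to the two selectors.

### 3.1 Measuring What a Record Knows

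For a function $f$ on $[q]$, let $\|f\|^2=q^{-1}\sum_xf(x)^2$. A *density* is a nonnegative function with average 1. Given a random pair $(x,R)$ with $x\in[q]$, not necessarily uniform, let $f_R$ be the posterior density of $x$ given $R$. Define

$$\chi(x\mid R)=\mathbb E\|f_R-1\|^2 .$$

Give a forecast density $f$ the score $\mathrm{sc}(f,x)=2f(x)-\|f\|^2-1$. Its conditional expectation given $R$ is $\|f_R-1\|^2-\|f-f_R\|^2$. Therefore

$$\chi(x\mid R)=\max_F\ \mathbb E\,\mathrm{sc}(F(R),x),\tag{1}$$

where $F$ ranges over maps to densities. Scores lie in $[-q-1,q-1]$. Thus changing a distribution by distance $\xi$ changes an expected score by at most $2q\xi$.

Consider the following **site process**. There are $L$ groups of $p$ sites each. Every site $v$ has an $s$-bit record and a hidden value $x_v$. The hidden values are independent and uniform in $[q]$. There is also an $S$-bit shared memory. All memory starts with fixed contents.

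Each step selects one site from each group. Given the *past*, which includes all hidden values, the selected tuple has distance at most $\alpha$ from uniform. An observation $y$ is then drawn from a fixed finite channel applied to the $L$ selected hidden values. The selected records and the shared memory are overwritten by functions of their old contents, the tuple, $y$ and the time.

Write $R_l$ for the name and old record of the site selected in group $l$, and $x_l$ for its hidden value. Put $X_l=(x_l,R_l)$, so that $X_l$ has at most $s_1=s+\lg(pq)$ bits. The **view** of the step is $(G,X_1,\dots,X_L,y)$, where $G$ is the old shared memory.

A distribution of views is **$\varepsilon$-ignorant** if it is a mixture of distributions in each of which

- $G$ is constant,
- the $X_l$ are independent, with $\chi(x_l\mid R_l)\le\varepsilon$, and
- $y$ is drawn from the channel.

The channel is **$(\kappa,\varepsilon_*)$-stable** if, for every $\varepsilon\le\varepsilon_*$, each such component satisfies

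$$\chi(x_l\mid R_1,\dots,R_L,y)\le(1+\kappa)\varepsilon\qquad\text{for all }l.$$

Stability concerns only independent records. The next theorem transfers it to the actual process.

**Theorem 1** *Let the channel be $(\kappa,\varepsilon_*)$-stable, with $0\le\kappa\le4$. Suppose that $0<\alpha<1$ and $d\ge1$ satisfy*

$$9dL^3(S+s_1^2)\le\alpha^5p,\qquad \varepsilon:=96\,q\alpha d\,e^{\kappa d}\le\varepsilon_* .\tag{2}$$

*Then the view of each of the first $dp$ steps is within distance $3\alpha$ of an $\varepsilon$-ignorant distribution.*

### 3.2 Controlling Dependence Among Records

Let $P$ be the distribution of the trajectory. This consists of the hidden values and the tuples and observations of the first $\lfloor dp\rfloor$ steps. Call another distribution $Q$ **$\beta$-dense** if $Q\le e^\beta P$ pointwise. Let $\sigma_v(t)$ be the record of $v$ after step $t$, and define

$$\varepsilon_t(\beta)=\sup\ \chi\big(x_V\mid V,\sigma_V(t)\big).$$

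The supremum is over all groups and all $\beta$-dense $Q$. The trajectory is drawn from $Q$, and $V$ is an independent uniform site of the group.

A $\beta$-dense $Q$ has relative entropy at most $\beta$ from $P$. We use this in two ways. First, the relative entropies of the individual $x_v$ from uniform sum to at most $\beta$. Pinsker's inequality then gives

$$\varepsilon_0(\beta)\le 2q\beta/p.\tag{3}$$

Second, let $\xi_\tau$ be the expected distance, over a past drawn from $Q$, between the conditional distributions of the tuple and observation of step $\tau$ under $Q$ and under $P$. The chain rule and Pinsker's inequality give

$$\textstyle\sum_\tau\xi_\tau^2\le\beta/2.\tag{4}$$

Set $r=\lceil L^2s_1/\alpha^2\rceil$ and $\Delta=S+rLs_1+\ln(1/\alpha)$.

**Lemma 1** *Under a $\beta$-dense $Q$, the view of step $\tau$ is within distance $\xi_\tau+3\alpha$ of an $\varepsilon_{\tau-1}(\beta+\Delta)$-ignorant distribution.*

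**Proof:** Draw the past from $Q$, but select the tuple uniformly and draw $y$ from the channel. This changes the view by distance at most $\xi_\tau+\alpha$. The coordinates of $X=(X_1,\dots,X_L)$ are now independent given the past.

Let $\Pi_1,\dots,\Pi_r$ be further copies of $X$, all independent given the past. Since $I(X;\Pi_1,\dots,\Pi_r\mid G)\le Ls_1$, there is a $j<r$ such that $Z=(G,\Pi_1,\dots,\Pi_j)$ satisfies

$$I(X;\Pi_{j+1}\mid Z)\le Ls_1/r.$$

Replacing $X_1,\dots,X_{l-1}$ by the corresponding coordinates of $\Pi_{j+1}$ does not change their joint distribution with $X_l$ and $Z$. Hence

$$\sum_l I(X_l;X_1,\dots,X_{l-1}\mid Z)\le L^2s_1/r\le\alpha^2 .$$

The left side is the expected relative entropy, given $Z$, between $X$ and the product of its marginals. We may therefore make the $X_l$ independent given $Z$, at a cost of distance $\alpha$.

The variable $Z$ takes at most $e^{S+rLs_1}$ values. Those of probability below $e^{-\Delta}$ have total probability at most $\alpha$, and we replace their components by any 0-ignorant component. For every other value $z$, the trajectory conditioned on $Z=z$ is $(\beta+\Delta)$-dense. Each $X_l$ comes from an independent uniform site of that trajectory. So, given $Z=z$, we have $\chi(x_l\mid R_l)\le\varepsilon_{\tau-1}(\beta+\Delta)$, and $G$ is constant. ∎

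**Proof of Theorem 1:** Put $b=\lceil\alpha p\rceil$ and $J=\lceil dp/b\rceil$. We have $J+1\le3d/\alpha$ and $\Delta\le3L^3(S+s_1^2)/\alpha^2$. Thus (2) implies

$$(J+1)\Delta\le\alpha^2p,\qquad b\le2\alpha p.$$

Let $\omega_{t,\tau}=p^{-1}(1-1/p)^{t-\tau}$, and define

$$u_t=16q\alpha+(1+\kappa)\sum_{\tau=1}^t\omega_{t,\tau}\,u_{\tau-1}.$$

The numbers $v_t=u_t-16q\alpha$ satisfy $v_0=0$ and $v_t=(1+\kappa/p)v_{t-1}+16q\alpha(1+\kappa)/p$. Consequently, for $t\le dp$,

$$u_t\le16q\alpha(1+5d)e^{\kappa d}\le\varepsilon .$$

We prove by induction on $j=0,\dots,J$ that

$$\varepsilon_t\big((J+1-j)\Delta\big)\le u_t\qquad\text{for all }t\le\min(jb,dp).\tag{5}$$

The case $j=0$ follows from (3). For $j\ge1$, let $\beta=(J+1-j)\Delta$. Fix $t$, a $\beta$-dense $Q$, a group, and a map $F$ from names and records to densities. Define

$$\phi(\tau)=\frac1p\sum_{v\text{ in the group}}\mathbb E_Q\,\mathrm{sc}\big(F(v,\sigma_v(\tau)),x_v\big).$$

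Only one record of the group changes in step $\tau$. So $\phi(\tau)-\phi(\tau-1)=(A_\tau-B_\tau)/p$, where $A_\tau$ and $B_\tau$ are the expected scores of the selected site after and before the step. Given the past, the selected site has expected distance at most $\xi_\tau+\alpha$ from uniform. Hence

$$B_\tau\ge\phi(\tau-1)-2q(\xi_\tau+\alpha).$$

Suppose that $\tau-1\le(j-1)b$. The induction hypothesis gives $\varepsilon_{\tau-1}(\beta+\Delta)\le u_{\tau-1}\le\varepsilon_*$. In each component supplied by Lemma 1, the new record is a function of $R_1,\dots,R_L,y$. Stability and (1) therefore give

$$A_\tau\le(1+\kappa)u_{\tau-1}+2q(\xi_\tau+3\alpha).$$

For the at most $b$ remaining values of $\tau$ we use $A_\tau\le q$. Unrolling the recurrence,

$$\phi(t)\le\varepsilon_0(\beta)+\frac{qb}p+\sum_{\tau\le t}\omega_{t,\tau}\big[(1+\kappa)u_{\tau-1}+4q(\xi_\tau+2\alpha)\big].$$

The first two terms are each at most $2q\alpha$. The weights sum to at most 1, and their squares sum to at most $1/p$. By (4) and Cauchy–Schwarz, $\sum_\tau\omega_{t,\tau}\xi_\tau\le\sqrt{\beta/p}\le\alpha$. Thus $\phi(t)\le u_t$, and (1) yields (5).

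Taking $j=J$ gives $\varepsilon_t(\Delta)\le\varepsilon$ for all $t\le dp$. Now apply Lemma 1 with $Q=P$, for which $\beta=0$ and $\xi_\tau=0$. ∎

The proof uses only that $G$ is an $S$-bit function of the past. The theorem therefore holds even if the shared memory is rewritten before every step by a helper who knows all hidden values and all records.

### 3.3 Random Presentation

Let $B\in[-1,1]^{k\times k}$ be a nonzero matrix whose rows and columns all sum to zero. Put $\lambda=\|B\|_{\rm op}/k\le1$. A *random expansion* of $B$ is an $n\times n$ sign matrix formed as follows. Each row and each column receives an independent uniform type in $[k]$. The entries are then independent, with means given by $B$. If $B$ is a sign matrix, the types determine the entries.

**Lemma 2** *The channel with output $y=\pm1$ and $\mathbb E[y\mid x_1,x_2]=B_{x_1x_2}$ is $(4\lambda^2,\lambda^2/(11k))$-stable. Under an $\varepsilon$-ignorant distribution, any prediction of $y$ from $G,R_1,R_2$ errs with probability at least $(1-\varepsilon)/2$.*

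**Proof:** Fix a component, and condition on $R_1,R_2$. Let the posterior densities of $x_1$ and $x_2$ be $f=1+u$ and $1+w$. The mean of $y$ given $x_1$ is $g(x_1)$, where $g=Bw/k$. The function $g$ has average zero, and

$$\|g\|\le\lambda\|w\|,\qquad \max_x|g(x)|\le\|w\|.$$

The mean $\mu$ of $y$ is the average of $ug$, so $|\mu|\le\|u\|\|w\|$. By independence $\mathbb E|\mu|\le\varepsilon$, which proves the claim about prediction.

After $y$ is seen, the density of $x_1$ is $f_y=f\,(1+yg)/(1+y\mu)$. The expected increase in its squared distance from 1 is $\mathbb E_y\|f_y-f\|^2$. If $|\mu|\le1/2$, then, using $\|f\|\le\sqrt k$,

$$\mathbb E_y\|f_y-f\|^2=\frac{\|f(g-\mu)\|^2}{1-\mu^2}\le\frac43\big(\lambda\|w\|+2\sqrt k\,\|u\|\|w\|\big)^2\le3\lambda^2\|w\|^2+11k\|u\|^2\|w\|^2 .$$

If $|\mu|>1/2$, the increase is at most $k\le4k\mu^2$, so the same bound holds. Averaging over the independent records gives

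$$\chi(x_1\mid R_1,R_2,y)\le\varepsilon+3\lambda^2\varepsilon+11k\varepsilon^2 .$$

This is at most $(1+4\lambda^2)\varepsilon$ when $\varepsilon\le\lambda^2/(11k)$. The argument for $x_2$ is symmetric. ∎

**Theorem 2** *Suppose that $k/\lambda^2\le n^{\delta/20}$ and $s^2+S\le n^{1-\delta}$. Let a random expansion of $B$ be presented in random order. Every $(s,S)$-local learner, even one that knows $B$, errs with probability at least $1/2-o(1)$ on each of the first $\delta n\ln n/(100\lambda^2)$ trials.*

**Proof:** The learner is a site process with $L=2$, $p=n$ and $q=k$. Take

$$\alpha=n^{-\delta/6},\qquad \kappa=4\lambda^2,\qquad d=\frac{\delta\ln n}{100\lambda^2}.$$

For large $n$ we have $1\le d\le n^{\delta/20}\ln n$. The next entry is uniform among those not yet queried, so its distance from uniform is at most $d/n\le\alpha$. Since $S+s_1^2\le3n^{1-\delta}$, the first condition of (2) follows from $216d\le n^{\delta/6}$. For the second condition, $e^{\kappa d}=n^{\delta/25}$ gives

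$$\varepsilon/\varepsilon_*\le11\,(k/\lambda^2)^2\,n^{\delta/25-\delta/6}\ln n=o(1).$$

By Theorem 1 and Lemma 2, each prediction errs with probability at least $(1-\varepsilon)/2-3\alpha$. ∎

**Corollary 1** *Let $n$ be large and $2\le k\le n^{\delta/60}$. There is a class of $n\times n$ matrices with at most $k$ row types and $k$ column types on which halving makes at most $2n\lg k$ mistakes. Every $(s,S)$-local learner with $s^2+S\le n^{1-\delta}$ makes at least $\delta kn\ln n/1000$ expected mistakes on some member of this class under the random selector.*

**Proof:** Let $k'$ be the largest power of two not exceeding $k$, and let $H$ be a Hadamard matrix of order $k'/2$. The matrix

$$B=\begin{pmatrix}H&-H\\-H&H\end{pmatrix}$$

has zero row and column sums and $\lambda^2=2/k'$. It has at most $k^{2n}$ expansions. Apply Theorem 2. ∎

The exponent in the limit on shared memory cannot be raised past 1. The space-efficient halving algorithm [17] stores only its mistakes, so it learns this class using $O(n\log k\log n)$ shared bits and no records.

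### 3.4 Adversary Presentation

For the full class of square matrices with $k$ row types, the term $km$ hides most of the gap. We now show that the gap reappears when there are more rows than columns.

Let $k=2^a\ge4$ and $L=k-1$, and index the groups by the nonzero vectors $l\in\mathbb F_2^a$. Hidden values are signs. The *Hadamard channel* draws $z$ uniformly from $\mathbb F_2^a$ and outputs the vector $y$ with $y_l=x_l(-1)^{\langle z,l\rangle}$.

**Lemma 3** *If $5L\sqrt{\varepsilon_*}\le1$, the Hadamard channel is $(15L\sqrt{\varepsilon_*},\varepsilon_*)$-stable. Under an $\varepsilon$-ignorant distribution with $\varepsilon\le\varepsilon_*$, the tuple $(G,R_1,\dots,R_L,y)$ is within distance $L\varepsilon$ of one in which $y$ is uniform and independent of the rest.*

**Proof:** Fix a component and a group $l_0$. Let $P_1$ be the distribution of $(x_{l_0},R_1,\dots,R_L,y)$. Let $P_0$ be the same with $y$ replaced by an independent uniform vector.

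For $l\ne l_0$, put $\theta_l=\mathbb E[x_l\mid R_l]$, so that $\mathbb E\theta_l^2\le\varepsilon$. Put $\theta_{l_0}=x_{l_0}$. Then

$$\frac{P_1}{P_0}=\mathbb E_z\prod_l\big(1+\theta_ly_l(-1)^{\langle z,l\rangle}\big)=\sum_{T}\prod_{l\in T}\theta_ly_l,$$

where $T$ ranges over sets of indices summing to zero. Every nonempty such set has at least two elements besides $l_0$. Orthogonality in $y$ and independence of the records give

$$\mathbb E_{P_0}(P_1/P_0-1)^2\le2\sum_{j\ge2}\frac{(L\varepsilon)^j}{j!}\le2(L\varepsilon)^2 .$$

This proves the distance claim. It also shows that the Euclidean distance $h$ between $\sqrt{P_1}$ and $\sqrt{P_0}$ is at most $\sqrt2L\varepsilon$.

Let $F\in[-1,1]$ be the conditional mean of $x_{l_0}$ given the records and $y$ under $P_1$. Write $c_i^2=\mathbb E_{P_i}F^2$. We must bound $c_1^2$. The triangle inequality gives $c_0\le c_1+h$. Factoring $P_1-P_0$ as a difference of squares and applying Cauchy–Schwarz,

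$$c_1^2=\mathbb E_{P_1}[x_{l_0}F]\le\mathbb E_{P_0}[x_{l_0}F]+h(c_0+c_1)\le\sqrt\varepsilon\,c_0+h(c_0+c_1)\le(c_1+h)(\sqrt\varepsilon+2h).$$

Hence $c_1\le\sqrt\varepsilon+3h\le\sqrt\varepsilon(1+5L\sqrt\varepsilon)$, and so $c_1^2\le(1+15L\sqrt\varepsilon)\varepsilon$. ∎

**Theorem 3** *Let $m$ be large, $4\le k\le m^{\delta/60}$, and $m\le n\le m^{1+\delta/60}$. Against every $(s,S)$-local learner with $s^2+S\le m^{1-\delta}$, an adversary can force $kn/6$ expected mistakes on an $n\times m$ matrix with at most $k$ row types.*

**Proof:** First let $k=2^a$. Form $L=k-1$ groups of $p=\lfloor m/L\rfloor$ columns, and fill any leftover columns with ones. Give each grouped column $j$ a random sign $x_j$, and each row $i$ a random $z_i\in\mathbb F_2^a$. If $j$ is in group $l$, put $M_{ij}=x_j(-1)^{\langle z_i,l\rangle}$. There are at most $k$ row types.

The adversary visits the rows in order. In each row it queries one uniformly random column from each group. All other entries are postponed until the end. Since a row's record is untouched before its visit, the $n$ visits form a site process on the columns, with the Hadamard channel.

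Take

$$\alpha=m^{-\delta/6},\qquad d=n/p\le2m^{\delta/30},\qquad \kappa=1/d,\qquad \varepsilon_*=(15Ld)^{-2}.$$

The conditions (2) hold for large $m$, because $dk^4$ and $d^3k^2$ are both $o(m^{\delta/6})$. Also $L\varepsilon=O(kd\alpha)=o(1)$.

By Theorem 1 and Lemma 3, the labels of each visit are within distance $o(1)$ of fair bits independent of the shared memory and the selected columns and records. The learner thus makes at least $(1/2-o(1))(k-1)n$ expected mistakes. For general $k$, rounding down to a power of two leaves at least $3k/8$ groups. Finally, fix the adversary's random choices. ∎

When $n=km$, halving makes at most $n(1+\lg k)$ mistakes on this entire concept class.

## 4 A Matching Local Learner

Let $N=n+m$. A real matrix $U$ is *$\gamma$-bounded* if $U_{ij}=\gamma\langle u_i,u_j\rangle$ for vectors of length at most 1, one for each row and one for each column. Its *hinge loss* is $\sum_t\max(0,1-y_tU_{i_tj_t})$.

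**Theorem 4** *For $1\le\gamma\le N$ there is a randomized local learner with the following property. For every target and query sequence fixed in advance, and every $\gamma$-bounded $U$ with hinge loss $H$, it makes $O(\gamma^2N\log N+H)$ expected mistakes. It uses $O(\gamma^6\log^{12}N)$ bits per record, $O(\gamma^2\log^3N)$ shared bits, and $O(\gamma^5\log^{10}N)$ arithmetic operations per trial.*

A sign matrix with $k$ row types is $\sqrt k$-bounded. Indeed, represent a row by the indicator of its type, and a column by its $k$ values divided by $\sqrt k$. Together with Corollary 1, this gives the following.

**Corollary 2** *For $2\le k\le n^{\delta/60}$, the optimal expected mistake bound of local learners with $s^2+S\le n^{1-\delta}$, on $n\times n$ matrices with at most $k$ row types, is $\Theta(kn\log n)$ under either selector of Section 2.*

We construct a weak learner and then boost it. The weak learner is a variant of Oja's rule [20] with complex step sizes, analyzed by an inequality of Sutter, Berta and Tomamichel [23]. A random real step size was recently used for on-line principal component analysis [25]. Here we must also keep individual predictions bounded. We do this with a separate sketch for each layer of the computation, adapting the idea of sketch switching [3].

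We use three published facts.

**(F1)** [1] Let $\Xi$ have $r$ columns and independent uniform entries $\pm r^{-1/2}$. For a fixed complex row vector $w$, we have $\frac12|w|^2\le|w\Xi|^2\le\frac32|w|^2$, except with probability $4e^{-r/24}$. (Apply the real statement to both parts of $w$.)

**(F2)** [23, Corollary 3.3] For Hermitian matrices $H_1,\dots,H_h$,

$$\lambda_{\max}\Big(\sum_aH_a\Big)\le\int_{-\infty}^\infty\frac{\pi/2}{\cosh\pi\theta+1}\,\ln\Big\|\prod_ae^{(1+\mathrm i\theta)H_a}\Big\|_F\,d\theta .$$

The weight is a probability density, with mass at most $2e^{-\pi\Theta}$ outside $[-\Theta,\Theta]$.

**(F3)** [24, Theorems 8.2 and 15.2] Suppose an entire function is bounded by $A$ on the disk of radius $5/4$, and by $A'$ at the points $\cos(\pi a/g)$ for $a=0,\dots,g$. Then it is bounded by $(g+1)A'+4A2^{-g}$ on $[-1,1]$.

### 4.1 The Weak Learner

Given $0<\eta\le1/3$, set

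$$\ell=\lceil\ln(N^3/\eta)\rceil,\qquad P=\max\{1,\lfloor1/(16\ell\eta)\rfloor\},\qquad D=\lceil\ell/(\eta^2P)\rceil=O(\ell^2/\eta).$$

Let $g=16\ell D$ and $\Gamma=\{1+2\ell\,\mathrm i\cos(\pi a/g):0\le a\le g\}$. Let $r$ be a sufficiently large constant multiple of $\ell$.

In the algorithm *Correlate*, every row and column keeps an update counter and $D$ *tracks*, occupying *layers* $1,\dots,D$. A track $a$ holds a vector $z_a(\zeta,b)\in\mathbb C^r$ for each $\zeta\in\Gamma$ and $b\in\{0,\dots,D\}$. A new track draws, independently for each $b$, a uniform vector in $\{\pm r^{-1/2}\}^r$, and uses it for every $\zeta$. Initially all tracks are new. Below, $a$ and $a'$ denote the tracks of $i$ and $j$ in a common layer.

- **Vote on $(i,j)$.** Average $\mathrm{Re}\langle z_a(\zeta,0),z_{a'}(\zeta,0)\rangle$ over all layers and all $\zeta\in\Gamma$. Multiply by $\sinh(2\eta)/(100\eta)$, and truncate to $[-1,1]$.

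- **Update with $(i,j,y)$.** In every layer, *mix* the two tracks: for all $\zeta$ and $b$, simultaneously set
$$z_a\leftarrow\cosh(\zeta\eta)z_a+y\sinh(\zeta\eta)z_{a'},\qquad z_{a'}\leftarrow\cosh(\zeta\eta)z_{a'}+y\sinh(\zeta\eta)z_a .$$

- **After every $P$ updates of a row or column.** For each $h$, *test* its track $a$ in layer $h$ by averaging $|z_a(\zeta,h)|^2$ over $\Gamma$. If the average exceeds 1, *damp* the track by multiplying every $z_a(\zeta,b)$ by $e^{-\zeta}$. Then discard the track in layer $D$, move the others up one layer, and place a new track in layer 1.

Stored numbers are rounded to $O(D+\ell)$ bits.

**Lemma 4** *There is an absolute constant $C\ge2$ with the following property. Fix the trials and the set $I$ of trials on which Correlate is updated. Its votes $p_t$ satisfy, for all vectors $u_v$ of length at most 1,*

$$\sum_{t\in I}y_t\langle u_{i_t},u_{j_t}\rangle\le200\,\mathbb E\sum_{t\in I}y_tp_t+C\Big(\eta|I|+\frac{N\ell}\eta\Big).$$

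**Proof:** The input determines the schedule of mixes and tests. It also determines the number $K\le ND+2|I|/P$ of tracks ever created. Associate the $K\times K$ matrix $H=\eta y(e_ae_{a'}^T+e_{a'}e_a^T)$ with a mix, and $H=-e_ae_a^T$ with a damping.

For any complex $\zeta$, let $W(\zeta)$ be the product of the matrices $e^{\zeta H}$ for the operations performed so far, with later operations on the left. Let $w_a(\zeta)$ be its row $a$. Up to rounding, $z_a(\zeta,b)=w_a(\zeta)\Xi_b$, where $\Xi_0,\dots,\Xi_D$ are independent matrices as in (F1). There are at most $3DN^2$ operations.

*Bounds for one layer.* Operations on disjoint tracks commute, and tracks only move upward. We may therefore sort the product by layer, placing each layer's mixes before its dampings. A track undergoes at most $P$ mixes and one damping per layer. We claim:

(a) For $\zeta\in\Gamma$, a product of mixes from one layer is bounded entrywise in modulus by a matrix, independent of $\zeta$, with row sums at most $5/2$.

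(b) For $|\zeta|\le4\ell$, we have $\|W(\zeta)\|_{\rm op}\le e^{8\ell D}$.

If $P=1$, the mixes of a layer are disjoint. On $\Gamma$ their entries have modulus at most $\cosh\eta$, which gives (a). Their product has norm at most $e^{|\zeta|\eta}$.

If $P\ge2$ and $|\zeta|\le4\ell$, each mix minus the identity is bounded entrywise by a symmetric matrix with two nonzero rows, each summing to $e^{4\ell\eta}-1\le8\ell\eta$. The sum $R$ of these matrices has row sums at most $8\ell\eta P\le1/2$. The product is thus bounded entrywise by $\sum_{j\ge0}R^j$, whose row and column sums are at most 2. This gives (a).

In both cases, the mixes of a layer and its dampings each contribute a factor of norm at most $e^{4\ell}$. This proves (b).

By (a), stored values and rounding errors grow by a factor of at most $(5/2)^D$. Thus $O(D+\ell)$ bits suffice to compute every test and vote within $1/(10N^2)$.

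*Tracks stay small.* Define the *size* $x_a$ of track $a$ as the average of $|w_a(\zeta)|^2$ over $\Gamma$. The rows tested in layer $h$ depend only on damping decisions in lower layers. By induction on $h$, they are functions of $\Xi_1,\dots,\Xi_{h-1}$, and so are independent of $\Xi_h$. By (F1), with probability at least $1-N^{-2}$, every test returns a value in $[x_a/2-0.1,\ 3x_a/2+0.1]$. Assume this event, which does not involve $\Xi_0$.

Inductively, every track enters each layer with size at most 3. Indeed, (a) and the triangle inequality keep its size below 20 within the layer. If it is not damped, its size is at most $2.2$. If it is damped, its size falls below $20/e^2<3$. In the latter case its size was at least $0.6$, so it falls by at least $1/2$.

*The votes pay for the dampings.* Let $c$ be the average of $\mathrm{Re}\langle w_a(\zeta),w_{a'}(\zeta)\rangle$ over $\Gamma$ just before a mix. Since $e^{(1+\mathrm i\theta)H}$ is $e^H$ followed by a unitary matrix, the mix changes the total size by

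$$(\cosh2\eta-1)(x_a+x_{a'})+2yc\sinh2\eta\ \le\ 120\eta^2+2yc\sinh2\eta .$$

The total size of all $K$ tracks starts at $K$ and stays nonnegative. Let $c_t$ be the average of $c$ over the layers on trial $t$, and let $Z$ be the number of dampings. Then

$$Z/2\le K+120\eta^2D|I|+2D\sinh(2\eta)\sum_{t\in I}y_tc_t.\tag{6}$$

*A good comparator forces many dampings.* On $\Gamma$, the entries of the final $W$ have modulus at most $\sqrt{20|\Gamma|}$. Apply (F3) to the entries of $t\mapsto W(1+2\ell\,\mathrm it)$, using (b). We obtain

$$\|W(1+\mathrm i\theta)\|_F\le5K|\Gamma|^2\qquad\text{for }|\theta|\le2\ell .$$

For all real $\theta$, this norm is at most $\sqrt K\exp(3DN^2)$. Since $6DN^2e^{-2\pi\ell}\le1$, fact (F2) shows that the sum $\Sigma$ of all the matrices $H$ has largest eigenvalue at most $O(\ell)$.

Let $Y$ be the matrix whose row $a$ is the vector $u_v$ of the owner of track $a$. Then

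$$2\eta D\sum_{t\in I}y_t\langle u_{i_t},u_{j_t}\rangle-Z\le\mathrm{tr}(Y^T\Sigma Y)\le O(\ell K).\tag{7}$$

Combine (6) and (7), and use $K/D\le N+2\eta^2|I|/\ell$. This gives

$$\sum_{t\in I}y_t\langle u_{i_t},u_{j_t}\rangle\le\frac{2\sinh2\eta}\eta\sum_{t\in I}y_tc_t+O\Big(\eta|I|+\frac{N\ell}\eta\Big).$$

Finally, average over $\Xi_0$. The exact average used in vote $t$ has mean $c_t$ and modulus at most $20K$. By (F1), its modulus exceeds 30 with probability at most $8D|\Gamma|e^{-r/24}$, and otherwise the vote is not truncated. For our choice of $r$, truncation, rounding and failed tests therefore contribute $O(1)$ in total. ∎

### 4.2 Boosting

Lemma 4 requires the updates to be chosen independently of the learner's own coins. We arrange this with a cascade, following the on-line boosting of Beygelzimer, Kale and Luo [4] and using the weights of MadaBoost [7].

**Proof of Theorem 4:** Set

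$$\eta=\frac1{2C\gamma},\qquad \sigma=\frac1{3200\gamma},\qquad B=\ln\frac{N^2}{\sigma^2},\qquad J=\Big\lceil\frac{2(1+B)\ln N}{\sigma^2}\Big\rceil+1 .$$

Run $J$ independent copies of Correlate, with votes $p_t^1,\dots,p_t^J$. Put $f_t^0=0$, and let $f_t^j$ be $f_t^{j-1}+\sigma p_t^j$ truncated to $[-B,B]$. Predict by running the weighted majority algorithm [18] on the signs of $f_t^0,\dots,f_t^{J-1}$. After the trial, update copy $j$ with probability $w_t^j=\min(1,\exp(-y_tf_t^{j-1}))$, using a fresh coin.

The updates received by copy $j$ are independent of its own coins. Let $W_j=\mathbb E\sum_tw_t^j$ and $\Lambda=H+2C^2\gamma^2N\ell$. Apply Lemma 4 conditionally on these updates, and use $\sum_tw_t^jy_tU_{i_tj_t}\ge\sum_tw_t^j-H$. We obtain

$$\mathbb E\sum_tw_t^jy_tp_t^j\ge\frac{W_j/2-\Lambda}{200\gamma}.\tag{8}$$

Let $\varphi(x)=e^{-x}$ for $x\ge0$ and $\varphi(x)=1-x$ for $x<0$. With $w(x)=\min(1,e^{-x})$, we have

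$$\varphi(x+u)\le\varphi(x)-w(x)u+2w(x)u^2\qquad\text{for }|u|\le1.$$

Also $w\le\varphi\le(1+B)w$ on $[-B,B]$, and truncation raises $\varphi$ by at most $e^{-B}$.

Put $\Phi_j=\mathbb E\sum_t\varphi(y_tf_t^j)$, and suppose that $W_j\ge4\Lambda$ for every $j$. Then (8) gives

$$\Phi_j\le\Phi_{j-1}-4\sigma^2W_j+2\sigma^2W_j+\sigma^2\le\Big(1-\frac{\sigma^2}{1+B}\Big)\Phi_{j-1}.$$

Since $\Phi_0\le N^2$, it follows that $W_J\le\Phi_{J-1}\le1$, a contradiction.

Hence $W_j<4\Lambda$ for some $j$. Whenever the sign of $f_t^{j-1}$ is wrong, $w_t^j=1$. Weighted majority makes $O(M'+\log J)$ mistakes when one of its $J$ predictors makes $M'$ [18]. Our learner therefore makes $O(\Lambda+\log J)$ expected mistakes.

Each record holds $O(JD^2|\Gamma|r)=O(\gamma^5\log^{10}N)$ numbers of $O(D+\ell)$ bits, and a trial performs a constant number of operations on each. The shared memory holds only the $J$ mistake counts. ∎

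The theorem also applies to total orders. For ranks $a<b$, exactly one dyadic interval has $a$ in its left half and $b$ in its right half, and for $a\ge b$ none does. The sign matrix of a total order is thus $O(\log n)$-bounded. It can be learned on any fixed query sequence with $O(n\log^3n)$ expected mistakes and polylogarithmic time per trial.

## 5 Conclusions and Open Problems

Table 1 compares local learners with the halving algorithm.

| Concept class | Selector | Halving | Local lower bound | Local upper bound |
|---|---|---|---|---|
| $n\times n$, class of Corollary 1 | Random or adversary | $2n\lg k$ | $\Omega(kn\log n)$ | $O(kn\log n)$ |
| $n\times n$, $k$ row types | Random or adversary | $O(kn)$ | $\Omega(kn\log n)$ | $O(kn\log n)$ |
| $n\times m$ with $n=km$, $k$ row types | Adversary | $O(n\log k)$ | $\Omega(kn)$ | $O(kn\log n)$ |

Table 1: Expected mistakes, for $4\le k\le m^{\delta/60}$ and $s^2+S\le m^{1-\delta}$. The adversary fixes the target and the order in advance.

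Our lower bounds do not cover learners that replay old trials or that inspect further records after seeing the query. In particular, they do not apply to all polynomial time algorithms. We do not know whether they extend to records much longer than $\sqrt n$ bits.

On the algorithmic side, Theorem 4 does not cover an adversary who chooses queries after watching the predictions. Its powers of $k$ and $\log N$ are too large for practical use. Finally, a logarithmic factor remains open in the last row of Table 1.
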